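# The Optimal Trade-off Between Creativity and Reality in Softmax Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models are asked both to vary their answers and to keep them correct. Sinha, Song and Zhou modeled this tension by a softmax layer trained with an entropy bonus, and showed how to optimize the resulting loss. This leaves open which combinations of variety and correctness such a model can reach.

In this work, we determine the trade-off. Suppose that each prompt has $k$ valid tokens out of $n$, and that the output layer has width $d$, where $16\le d\le k\le n/2$. Let $\Gamma=d\log(n/d)/\log(n/k)$. For typical valid sets, the largest entropy of a model that errs at most $t\in(0,1]$ times as often as uniform guessing is
$$t\log n+(1-t)\log\Gamma\pm O(1).$$
The upper bound holds for every network below the output layer, even when that layer is fitted to the data. One fixed output layer attains it for all valid sets. For uniformly distributed valid sets, we locate the asymptotic frontier within one bit, and exactly in two regimes.

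## 1 Introduction

Large language models (LLMs) are often given prompts with many acceptable continuations, such as requests for a name, an example or a rhyme. A model that always gives the same acceptable answer is reliable but has no creativity. A model that spreads its probability widely starts to give wrong answers.

Sinha, Song and Zhou [SSZ23] proposed an abstraction of this tension. Their model outputs the softmax of $Ax$, where $A\in\mathbb R^{n\times d}$. They measure creativity by entropy, combine it with a squared loss using a weight $\gamma$, and prove that an approximate Newton method converges under strong regularization and a good initialization. The intention is that tuning $\gamma$ selects a balance between creativity and reality. A convergence theorem does not tell us which balances exist, so we ask:

*How creative can a softmax model be at a given rate of hallucination?*

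**Definition 1.1** (Informal version of Definitions 4.1–4.3). Each prompt has a set of $k$ valid tokens. A model consists of a shared matrix $A\in\mathbb R^{n\times d}$ and an arbitrary vector $x$ for each prompt.

- Its hallucination rate is the average probability of an invalid token.
- Its creativity is the average entropy of its output.

Since $x$ is arbitrary, this covers a Transformer of any depth with a linear softmax output layer, at any temperature. Uniform guessing has hallucination rate $1-k/n$.

### 1.1 Our Results

Let $\Gamma:=d\log(n/d)/\log(n/k)$. Our main result is the following.

**Theorem 1.2** (Informal version of Theorem 7.1). *For almost all choices of valid sets, the best creativity at hallucination rate at most $t(1-k/n)$ is $t\log n+(1-t)\log\Gamma\pm O(1)$. A single matrix $A$ achieves this for every valid set and every $t\in(0,1]$.*

Thus a model that almost never hallucinates chooses among $\Theta(\Gamma)$ tokens at best. Beyond that point the frontier is a straight line. No model beats, by more than a constant number of nats, the rule that outputs one of $\Gamma$ valid tokens with probability $1-t$ and a uniformly random token otherwise. Our second result identifies the constant.

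**Theorem 1.3** (Informal version of Theorem 7.2). *For uniformly distributed valid sets, the best creativity is asymptotically within one bit of*
$$t\log\frac nt+(1-t)\log\frac{\Gamma}{2(1-t)}.$$
*The difference tends to zero if $\Gamma/d\to1$ or $\Gamma/d\to\infty$.*

Corollary 7.3 gives two consequences for training. When $k\gg\Gamma\log k$, the objective of [SSZ23] yields nearly the hallucination rate of uniform guessing, for every $\gamma$. If the squared loss is replaced by the hallucination rate itself, then balanced models arise only in a narrow window of weights.

**Roadmap.** Section 2 discusses related work, and Section 3 fixes notation. Section 4 formulates the problem. Section 5 outlines our techniques. Section 6 states the two main ingredients, and Section 7 states our results formally. Section 8 concludes. All proofs are in the appendix.

## 2 Related Work

**Softmax Regression.** The works [DLS23, SSZ23] optimize regularized softmax losses for a given matrix $A$. We keep the model and creativity measure of [SSZ23], measure reality by the probability of a valid output, and optimize over all $A$.

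**The Softmax Bottleneck.** Yang et al. [YDSC18] observed that the width limits the rank of the log-probability matrix. Basri and Jacobs [BJ26] study the probabilities of the most likely tokens. Wang et al. [WYL+26] use cyclic polytopes to retrieve every $k$-set in dimension $2k$. Zucchet, Lee and Linderman [ZLL26] show that representing all uniform distributions on $k$-sets is equivalent to the existence of a $k$-neighborly polytope. This puts the threshold for perfect representation at $k\approx d/2$. We determine what is achievable beyond that threshold. Like [WYL+26], we use the classical squared-polynomial proof of neighborliness.

**Hallucination and Diversity.** Kalai and Vempala [KV24] derive hallucination from calibration. The works [KMV25, PWZ26] relate hallucination to breadth for language generation in the limit. Banayeeanzade et al. [BYT+26] prove a validity–diversity trade-off for probabilities that decay geometrically in rank. Guo and Li [GL26] prove a rate–distortion theorem for storing random facts in a bounded number of bits. Their viewpoint is close to ours, but our parameters have unlimited precision and our decoder must be a linear softmax layer.

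**Epsilon-Nets.** Following [Alo12, BS18, BS20], Hoshen and Samotij [HS26] proved that $\varepsilon$-nets for lines in the plane can require $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ points. At constant density, our Theorem 6.3 recovers their bound. We need all densities, with optimal dependence on the density, and we give a self-contained proof. Using random subsets of grids is an idea from [BS18, BS20]. Our use of an entropy budget is in the spirit of [KS23].

## 3 Preliminary

**Basic.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. Logarithms are natural. The symbols $c,c_1,C,C_1$ denote positive absolute constants.

**Distributions.** We write $u_S$ for the uniform distribution on $S$, and $p(S)=\sum_{i\in S}p_i$. The entropy is $H(p)=-\sum_ip_i\log p_i$, and $h(a)$ is the entropy of $(a,1-a)$.

**Softmax.** For $A\in\mathbb R^{n\times d}$ and $x\in\mathbb R^d$, let $f_A(x):=\langle\exp(Ax),\mathbf 1_n\rangle^{-1}\exp(Ax)$. The entries of $Ax$ are the *logits*.

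## 4 Mathematical Formulation of the Trade-off

Throughout, $16\le d\le k\le n/2$ and $\rho:=k/n$.

### 4.1 Reality

**Definition 4.1** (World and model). A *world* is a list $V_1,\dots,V_P$ of $k$-subsets of $[n]$, one for each prompt. A *model* is a matrix $A\in\mathbb R^{n\times d}$ with vectors $x_1,\dots,x_P\in\mathbb R^d$. Its outputs are $p^\pi:=f_A(x_\pi)$.

**Definition 4.2** (Hallucination rate). We define $\mathsf{Hal}:=\frac1P\sum_\pi(1-p^\pi(V_\pi))$. For a valid set $V$, the *advantage* of a distribution $p$ is
$$\theta(p):=\frac{p(V)-\rho}{1-\rho}\le1.$$

The average advantage of a model is $1-\mathsf{Hal}/(1-\rho)$.

### 4.2 Creativity

**Definition 4.3** (Creativity). We define $\mathsf{Ent}:=\frac1P\sum_\pi H(p^\pi)$.

**Definition 4.4** (Frontier). We define
$$\Gamma:=\frac{d\log(n/d)}{\log(1/\rho)},\qquad\Lambda:=\log\frac n\Gamma,\qquad\Phi(t):=\log\Gamma+t\Lambda.$$

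Note that $\rho^\Gamma=(n/d)^{-d}$ and $d\le\Gamma\le2d\log(n/d)<n$. In particular, $\Lambda>0$.

## 5 Technique Overview

**Upper Bound on Creativity.** Every distribution is a mixture of uniform distributions on its sets of most likely tokens. For a softmax model these sets are cut off by halfspaces. Counting sign patterns, as in [AFR85], shows that such a set of size $i$ typically has advantage $O(\sqrt{\Gamma/i})$. Gibbs' inequality turns this into a linear bound on entropy.

**Rich Lines.** A cyclic polytope can select any $d/2$ tokens, but $\Gamma/d$ may be unbounded. To gain this factor for every valid set, we need planar point sets in which every dense subset contains all the points of a rich line. If there were none, a random counterexample would have nearly full entropy. We reveal it point by point and give each line a likelihood-ratio weight, which invalid points destroy and valid points increase. The weight through most points stays nearly constant. This forces some line to collect many valid points and no invalid one.

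**Attaining the Frontier.** We split the vocabulary into groups and embed each group in the plane. A sum of two squares selects $\Theta(d)$ groups and a rich line in each. Scaling the groups geometrically lets the same layer mix in nearly uniform noise.

**The Sharp Constant.** By the upper bound theorem for polytopes, there are only about $(n/d)^{d/2}$ small sets cut off by halfspaces. This gives the factor $1/2$ in Theorem 1.3.

## 6 Two Geometric Ingredients

Section 6.1 limits what a softmax layer can select. Section 6.2 supplies the point sets for the matching construction.

### 6.1 Top Sets Have Small Excess

**Definition 6.1** (Excess). A *top set* of $p$ is a nonempty set of the form $\{i:p_i>\tau\}$. We define
$$\mathrm{ex}_V(S):=(|S\cap V|-\rho|S|)_+^2/|S|,$$
and let $\mathrm{ex}_V(p)$ be its maximum over the top sets of $p$. A world is *typical* if every model satisfies $\frac1P\sum_\pi\mathrm{ex}_{V_\pi}(p^\pi)\le26\Gamma$.

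**Lemma 6.2.** *If $P\ge n$ and $V_1,\dots,V_P$ are independent uniform $k$-sets, then the world is typical with probability at least $1-2^{-P}$.*

### 6.2 Dense Subsets Contain Rich Lines

**Theorem 6.3.** *For every integer $m\ge1$ and every $\rho\in(0,1/2]$, there is a set $R$ of $m$ points in the plane with the following property. For every $V\subseteq R$ with $|V|\ge\rho m$, some nonvertical line $\ell$ satisfies*
$$\ell\cap R\subseteq V\qquad\text{and}\qquad|\ell\cap R|\ge\max\Big\{1,\frac{c\log m}{\log(1/\rho)}\Big\}.$$

## 7 The Optimal Trade-off

**Theorem 7.1** (Formal version of Theorem 1.2). *Let $16\le d\le k\le n/2$. Then:*

- *Part 1. In a typical world, for every $t\ge0$, every model with $\mathsf{Hal}\le t(1-\rho)$ has $\mathsf{Ent}\le\Phi(t)+8$. For $P\ge n$, this covers all but a $2^{-P}$ fraction of worlds.*
- *Part 2. There is a matrix $A\in\mathbb R^{n\times d}$ such that, for every $k$-set $V$ and every $t\in(0,1]$, some output $p=f_A(x)$ satisfies $1-p(V)\le t(1-\rho)$ and $H(p)\ge\Phi(t)-C$.*

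**Theorem 7.2** (Formal version of Theorem 1.3). *Suppose that:*

- *The world lists every $k$-set exactly once.*
- *$t\in(0,1)$ is fixed, $d\to\infty$ and $k/d\to\infty$.*
- *$\mathsf{Ent}^*$ is the supremum of $\mathsf{Ent}$ over models with $\mathsf{Hal}\le t(1-\rho)$.*
- *$\Psi:=t\log\frac nt+(1-t)\log\frac\Gamma{2(1-t)}$.*

*Then:*

- *Part 1. $\Psi-(1-t)\log2-o(1)\le\mathsf{Ent}^*\le\Psi+o(1)$.*
- *Part 2. If $\Gamma/d\to1$ or $\Gamma/d\to\infty$, then $\mathsf{Ent}^*=\Psi+o(1)$.*

The case $\Gamma/d\to\infty$ includes every constant density $\rho$. We next state the consequences for training.

**Corollary 7.3.** *In a typical world, the following hold.*

- *Part 1. For any $\gamma\in[0,1]$ and any diagonal $W$, consider the objective of [SSZ23],*
$$L_\pi(x):=\tfrac{1-\gamma}2\|f_A(x)-u_{V_\pi}\|_2^2-\gamma H(f_A(x))+\tfrac12\|WAx\|_2^2.$$
*Every model with $\sum_\pi L_\pi(x_\pi)\le\sum_\pi L_\pi(0)$, and hence every minimizer, has*
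$$\mathsf{Hal}\ge1-\rho-16\sqrt{\Gamma\log(ek)/k}.$$
- *Part 2. Let $\gamma\in(0,1]$ and $\beta:=(1-\gamma)(1-\rho)/\gamma$. If a model minimizes $(1-\gamma)\mathsf{Hal}-\gamma\,\mathsf{Ent}$ within additive error $\gamma$, then $t:=\mathsf{Hal}/(1-\rho)$ satisfies*
$$\min\{t,1-t\}\cdot|\beta-\Lambda|\le C+9.$$

## 8 Conclusion

We determined the trade-off between entropy and hallucination for softmax output layers, up to an absolute constant. It is governed by one number, $\Gamma$, and entropy beyond $\log\Gamma$ costs as much hallucination as uniform noise does.

Our results concern a single generation step. The upper bound concerns unstructured valid sets, and structured worlds can allow more creativity. The construction is existential and uses very large weights. It remains open to find the frontier under a norm constraint, and to close the one-bit gap in Theorem 7.2 for intermediate values of $\Gamma/d$.

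# Appendix

**Roadmap.** Appendix A lists standard tools. Appendix B bounds creativity from above. Appendix C proves Theorem 6.3, and Appendix D builds the output layer. Appendix E treats the sharp constant. Appendix F derives the main results. Auxiliary symbols are local to each appendix.

## A Preliminary

**Fact A.1** (Gibbs' inequality). *For a distribution $\mu$ on a finite set $X$ and reals $(b_i)$, we have $H(\mu)\le\sum_i\mu_ib_i+\log\sum_ie^{-b_i}$. Taking $b=-y\mathbf 1_F$ gives*
$$y\,\mu(F)\le\log|X|-H(\mu)+e^y|F|/|X|.$$

**Fact A.2.** *For a fixed nonempty $S$, a uniform $k$-set $V$ and $y\ge0$, we have $\Pr[\mathrm{ex}_V(S)\ge y]\le\rho^y$.*

*Proof.* Hoeffding [Hoe63, Theorem 1 and Section 6] gives the bound $e^{-gy}$, where $g=\frac1{1-2\rho}\log\frac{1-\rho}\rho$, with $g=2$ at $\rho=1/2$. For $\rho<1/2$, the inequality $g\ge\log(1/\rho)$ is equivalent to $2\rho\log(1/\rho)+\log(1-\rho)\ge0$. This function is concave and vanishes at $0$ and $1/2$. ∎

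**Fact A.3** ([War68]). *If $M\ge v$, then $M$ real polynomials of degree at most two in $v$ variables take at most $(8eM/v)^v$ sign vectors in $\{+,-\}^M$.*

**Fact A.4** ([Fre75]). *Suppose a martingale starts at zero, its increments are at most $b$ in absolute value, and its conditional variances sum to at most $\sigma^2$. Then its absolute value ever reaches $y$ with probability at most $2\exp(-y^2/(2\sigma^2+2by))$.*

**Fact A.5** ([McM70]). *A $d$-polytope with at most $m$ vertices has at most $2\binom m{\lfloor d/2\rfloor}$ facets.*

## B Upper Bound on Creativity

### B.1 Proof of Lemma 6.2

Choose one top set $S_\pi$ for each prompt. The tuple $(S_\pi)$ is determined by the strict signs of the $nP$ polynomials $(Ax_\pi)_i-\tau_\pi$, for suitable thresholds $\tau_\pi$. These polynomials have $nd+P(d+1)\le3dP$ variables.

If $3d\le n$, Fact A.3 with $v=3dP$ shows that all models together give at most $(8n/d)^{3dP}\le(n/d)^{12dP}$ tuples. Otherwise the trivial count $2^{nP}$ gives the same bound.

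Fix a tuple. Fact A.2 gives $\mathbb E[\rho^{-\mathrm{ex}_{V_\pi}(S_\pi)/2}]\le2$. By independence and Markov's inequality,
$$\Pr\Big[\sum_\pi\mathrm{ex}_{V_\pi}(S_\pi)>26P\Gamma\Big]\le2^P\rho^{13P\Gamma}=2^P(n/d)^{-13dP}.$$
A union bound gives failure probability at most $2^P(n/d)^{-dP}\le2^{-P}$. ∎

### B.2 From Top Sets to Entropy

**Lemma B.1.** *If $b_1\le\dots\le b_n$ and $\lambda\ge0$, then every distribution $p$ satisfies*
$$H(p)+\lambda\theta(p)\le\log\sum_ie^{-b_i}+\max_{S\text{ top set of }p}\big(b_{|S|}+\lambda\theta(u_S)\big).$$

*Proof.* Relabel so that $p_1\ge\dots\ge p_n$, and put $p_{n+1}=0$ and $a_i=i(p_i-p_{i+1})$. Then $p=\sum_ia_iu_{[i]}$ is a convex combination, and $[i]$ is a top set whenever $a_i>0$. Hence $\theta(p)=\sum_ia_i\theta(u_{[i]})$. Monotonicity gives $\sum_ip_ib_i\le\sum_ia_ib_i$. Now apply Fact A.1. ∎

**Lemma B.2.** *Every distribution $p$ satisfies*
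$$H(p)+\Lambda\theta(p)\le\log n+\log(1+4\,\mathrm{ex}_V(p)/\Gamma)+3.$$

*Proof.* Let $\kappa=\Gamma+4\,\mathrm{ex}_V(p)$. If $\kappa\ge n$, the claim follows from $H(p)\le\log n$ and $\theta(p)\le1$. Otherwise let $\lambda=\log(n/\kappa)>0$. Since $\Lambda\theta(p)\le\lambda\theta(p)+\log(\kappa/\Gamma)$, it suffices to prove $H(p)+\lambda\theta(p)\le\log n+3$.

Let $y_i=(\log(i/\kappa))_+$ and $b_i=\log\kappa+\min\{2y_i,\lambda\}$. Then
$$\sum_ie^{-b_i}\le1+\int_0^\infty\min\{1/\kappa,\kappa/v^2\}\,\mathrm dv=3.$$
Since $\rho\le1/2$, a top set $S$ of size $i$ has $\theta(u_S)\le\min\{1,\sqrt{\kappa/i}\}=e^{-y_i/2}$.

The function $\min\{2y,\lambda\}+\lambda e^{-y/2}$ is convex on $[0,\lambda/2]$ and decreasing afterwards. It is therefore at most $\lambda+\lambda e^{-\lambda/4}\le\lambda+4/e$. Lemma B.1 gives the bound $\log n+4/e+\log3<\log n+3$. ∎

## C Rich Lines: Proof of Theorem 6.3

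### C.1 The Grid

Let $\delta=\rho^{200}$, $z=\delta^{-2}$, $q=\lfloor m^{1/30}\rfloor$ and $c=1/24000$. If $q<z$, then $m\le z^{60}$ and $c\log m/\log(1/\rho)\le1$. In that case any $R$ works, using a line through a single point.

Assume from now on that $q\ge z\ge2^{400}$. Let $s$ be the least integer with $z^s>q$. Since $m\le q^{60}$, we have $s\ge c\log m/\log(1/\rho)$. Define
$$K=q^{10},\qquad M=\lceil m/(\delta\log q)\rceil,\qquad X=[K]\times[M],\qquad N=KM.$$
These parameters satisfy
$$M\ge q^{29},\qquad N\le q^{72},\qquad\tfrac12\delta\log q\le m/M\le\delta\log q\le q.$$

Let $\mathcal L$ consist of the lines with slope in $[K]$ that meet $X$. We identify each line with its points in $X$, keeping distinct lines as distinct members of $\mathcal L$. Every point lies on exactly $K$ lines, every line has at most $K$ points, and $|\mathcal L|\le K(M+K^2)\le2N$.

### C.2 A Counterexample Has Large Entropy

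Let $m_1=\lceil\rho m\rceil$ and $m_0=m-m_1$. Call a sequence $(v_1,\dots,v_m)$ of distinct points of $X$ *bad* if no line of $\mathcal L$ avoids its first $m_0$ points and contains at least $s$ of the others.

Suppose the theorem fails. Then every $m$-subset of $X$ has at least $m_0!\,m_1!$ bad orderings. So there are at least $N(N-1)\cdots(N-m+1)/\binom m{m_1}$ bad sequences.

Draw a bad sequence uniformly, and let $\mu_j$ be the law of $v_j$ given $v_1,\dots,v_{j-1}$. Then
$$\Delta:=\sum_j\mathbb E[\log N-H(\mu_j)]\le\log\binom m{m_1}+\frac{m^2}N\le\min\{2m,\ 4m_1\log(1/\rho)\},$$
where the first inequality is the chain rule, and the second uses $m^2/N\le m_1$ and $\binom m{m_1}\le\min\{2^m,(e/\rho)^{m_1}\}$.

If each set $F_j$ is determined by $v_1,\dots,v_{j-1}$, then Fact A.1 gives, for every $J\subseteq[m]$,
$$y\sum_{j\in J}\Pr[v_j\in F_j]\le\Delta+\frac{e^y}N\sum_{j\in J}\mathbb E|F_j|.\tag{1}$$
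Let $Q_j=\{v:\mu_j(v)>q/N\}$, so that $|Q_j|\le N/q$. Taking $y=\log q$ in (1) gives
$$\sum_j\Pr[v_j\in Q_j]\le3m/\log q.\tag{2}$$

### C.3 Weights on Lines

For $Y\subseteq X$, let $I_j(Y)=\mathbf 1[v_j\in Y\setminus Q_j]$. Its conditional mean is $\nu_j(Y):=\mu_j(Y\setminus Q_j)\le q|Y|/N$. In particular, every line has $\nu_j(\ell)\le q/M\le1/(2z)$.

Put $z_j=0$ for $j\le m_0$ and $z_j=z$ for $j>m_0$. Starting from $w_0(\ell)=1$, define
$$\widetilde w_j(\ell)=w_{j-1}(\ell)\,\frac{1+(z_j-1)I_j(\ell)}{1+(z_j-1)\nu_j(\ell)}.$$
The conditional mean of $\widetilde w_j(\ell)$ is $w_{j-1}(\ell)$. For $j\le m_0$, we *discard* this weight and set $w_j(\ell)=0$ in two cases:

- (a) $v_j\in\ell\cap Q_j$;
- (b) $\widetilde w_j(\ell)>q$.

In all other cases, including all $j>m_0$, we set $w_j(\ell)=\widetilde w_j(\ell)$.

A line with $w_{m_0}(\ell)>0$ avoids the first $m_0$ points. Since the sequence is bad, it contains at most $s-1$ later points. Hence $w_j(\ell)\le qz^{s-1}\le q^2$ at all times. It follows that
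$$\widetilde w_j(\ell)-w_{j-1}(\ell)=\kappa_j(\ell)\big(I_j(\ell)-\nu_j(\ell)\big),\qquad|\kappa_j(\ell)|\le q^3,$$
where $\kappa_j(\ell)=(z_j-1)w_{j-1}(\ell)/(1+(z_j-1)\nu_j(\ell))$ is determined by the past.

### C.4 Loads Are Stable

Define the load and the discarded load of a point $v$ by
$$\mathsf L_j(v)=\frac1K\sum_{\ell\ni v}w_j(\ell),\qquad\mathsf D_j(v)=\frac1K\sum_{\ell\ni v}\sum_{i\le j}\big(\widetilde w_i(\ell)-w_i(\ell)\big).$$

**Lemma C.1.** *With probability at least $1-q^{-3}$, the following event $\mathcal E$ holds: for every $j$,*
$$|\mathsf L_{j-1}(v_j)+\mathsf D_{j-1}(v_j)-1|\le1/2.$$

*Proof.* For a fixed $v$, we have
$$\mathsf L_j(v)+\mathsf D_j(v)-1=\frac1K\sum_{i\le j}\sum_{\ell\ni v}\kappa_i(\ell)\big(I_i(\ell)-\nu_i(\ell)\big).$$
Split each $\ell$ into $\{v\}$ and $\ell\setminus\{v\}$. Until $v$ is drawn, the first parts contribute at most $mq^4/N\le q^{-5}$ in absolute value.

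The second parts form a martingale. Its increments are the conditionally centered versions of
$$Y_i=\frac1K\sum_{\ell\ni v}\kappa_i(\ell)I_i(\ell\setminus\{v\}).$$
Two points determine a line, so at most one term is nonzero. Thus $|Y_i|\le q^{-7}$, and $Y_i\ne0$ with conditional probability at most $Kq/M$. The conditional variances sum to at most $q^{-3}m/M\le q^{-2}$.

By Fact A.4, the martingale reaches absolute value $1/4$ with probability at most $2e^{-q^2/64}$. Take a union bound over the $N\le q^{72}$ points, and recall that $v_j$ is not drawn before step $j$. ∎

Loads are always at most $q^2$. Hence every event $\mathcal F$ satisfies
$$\mathbb E[\mathbf 1_{\mathcal F}\,\mathsf L_{j-1}(v_j)]\le\tfrac32\Pr[\mathcal F]+1/q.\tag{3}$$

### C.5 Little Weight Is Discarded

**Lemma C.2.** *The set $Z=\{v:\mathsf D_{m_0}(v)>1/4\}$ satisfies $\mathbb E|Z|\le60\delta N$.*

*Proof.* At step $j$, rule (a) discards at most $2K\,\mathsf L_{j-1}(v_j)\mathbf 1[v_j\in Q_j]$. By (2) and (3), its expected total is at most $11Km/\log q$.

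For $j\le m_0$ we have $\widetilde w_j(\ell)\le\exp(2\sum_{i\le j}\nu_i(\ell))$. So rule (b) applies only when $2\sum_{i\le j}\nu_i(\ell)\ge\log q$. Its expected total is at most
$$\begin{aligned}\frac2{\log q}\sum_\ell\sum_{i\le m_0}\mathbb E\Big[\nu_i(\ell)\sum_{j=i}^{m_0}\big(\widetilde w_j(\ell)-w_j(\ell)\big)\Big]&\le\frac2{\log q}\sum_\ell\sum_{i\le m_0}\mathbb E[\nu_i(\ell)w_{i-1}(\ell)]\\&\le\frac{2K}{\log q}\sum_{i\le m_0}\mathbb E[\mathsf L_{i-1}(v_i)]\\&\le\frac{4Km}{\log q},\end{aligned}$$
where the first step replaces $\widetilde w_j$ by its conditional mean and telescopes, the second replaces $\nu_i$ by $I_i$, and the third uses (3).

The expected total discarded weight is thus at most $15Km/\log q\le15\delta N$. Each line has at most $K$ points, so $\mathbb E\sum_v\mathsf D_{m_0}(v)\le15\delta N$. The claim follows. ∎

### C.6 The Contradiction

Apply (1) to the steps $j>m_0$, with $F_j=Z\cup Q_j$ and $y=\log(1/\delta)$. Since $\mathbb E|F_j|\le61\delta N$,
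$$\sum_{j>m_0}\Pr[v_j\in F_j]\le\frac{4m_1\log(1/\rho)+61m_1}{200\log(1/\rho)}\le\frac{m_1}2.$$
So the expected number of steps $j>m_0$ for which $\mathcal E$ holds and $v_j\notin F_j$ is at least $m_1/4$. At such a step, $\mathsf L_{j-1}(v_j)\ge1/4$, and the weight of each line through $v_j$ is multiplied by at least $z/2$. The weights are martingales after step $m_0$, so
$$\mathbb E\sum_\ell w_m(\ell)\sum_{j>m_0}I_j(\ell)=\sum_{j>m_0}\mathbb E\sum_\ell w_j(\ell)I_j(\ell)\ge\frac{zKm_1}{32}\ge\frac{z\rho\delta}{64}N\log q.$$

On the other hand, a line of positive final weight contains at most $s-1\le\log q$ of the drawn points, and $\mathbb E\,w_m(\ell)\le1$. The left side is therefore at most $2N\log q$. Since $z\rho\delta=\rho^{-199}>128$, this is a contradiction. ∎

## D Construction of the Output Layer

### D.1 The Matrix

Let $r=\lfloor d/16\rfloor$ and $m=\lfloor k/(16r)\rfloor$. Then $r\ge d/32$ and $m\ge\max\{1,k/(2d)\}$. Split $[n]$ into numbered groups with sizes in $[m,2m]$. Each group has at most $k/(8r)$ tokens.

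Identify each group with a point set from Theorem 6.3 for density $\rho/8$. Token $i$ now has a group number $g_i$ and a point $(\xi_i,\zeta_i)$. Let $\phi_i\in\mathbb R^{8r}$ list the values at $(g_i,\xi_i,\zeta_i)$ of the monomials
$$\zeta^2;\qquad\zeta g^j,\ \xi\zeta g^j\ \ (0\le j<r);\qquad\xi g^j,\ \xi^2g^j\ \ (0\le j\le2r-2);\qquad g^j\ \ (0\le j\le2r).$$

**Definition D.1.** For $B\ge1$, let row $i$ of $A_B\in\mathbb R^{n\times d}$ be $(B^{g_i}\phi_i,\ B^{-g_i}\phi_i)$, padded with zeros. A distribution $p$ is *reachable* if $f_{A_B}(x_B)\to p$ as $B\to\infty$, for some vectors $x_B$. A *side* is a nonempty union of the first several groups or of the last several groups.

**Lemma D.2.** *Let $U$ be a side and let $V$ be a $k$-set. Then:*

- *Part 1. The distribution $u_U$ is reachable.*
- *Part 2. If $|V\setminus U|\ge k/4$, there is $S\subseteq V\setminus U$ with $|S|\ge c_1\Gamma$, where $c_1\le1$, such that $u_S$ is a limit of outputs of $A_B$ for every fixed $B$.*
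- *Part 3. For this $S$ and every $a\in(0,1)$, the distribution $au_S+(1-a)u_U$ is reachable.*

*Proof.* Assume that $U$ consists of groups $1,\dots,j$. The other case is symmetric, using the second block of columns.

**Proof of Part 1.** Use the logits $-B^{g_i-j-1/2}$.

**Proof of Part 2.** Groups in which $V$ has density below $\rho/8$ contain at most $k/8$ valid tokens in total. Hence at least $r$ groups outside $U$ have density at least $\rho/8$. Let $\mathcal G$ consist of $r$ of them. Choose a line in each by Theorem 6.3, and let $S$ consist of each chosen group's tokens on its line. Then
$$|S|\ge r\max\Big\{1,\frac{c\log m}{4\log(1/\rho)}\Big\}\ge c_1\Gamma,$$
where the last step uses $\Gamma/d\le2+\log m/\log(1/\rho)$.

Interpolate the slopes and intercepts of these lines by polynomials $\sigma(g)$ and $\tau(g)$ of degree below $r$. Define
$$\psi_i=\big(\zeta_i-\sigma(g_i)\xi_i-\tau(g_i)\big)^2+\prod_{g\in\mathcal G}(g_i-g)^2.$$
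This is a linear function of $\phi_i$. It vanishes on $S$ and is positive elsewhere. The logits $-yB^{g_i}\psi_i$ give $u_S$ as $y\to\infty$.

**Proof of Part 3.** Choose $\beta$ with $e^\beta|S|/|U|=a/(1-a)$. Let $\chi_B$ be the polynomial of degree below $r$ with $\chi_B(g)=\beta B^{-g}$ on $\mathcal G$. By Lagrange interpolation, $\chi_B=O(B^{-j-1})$ on every group as $B\to\infty$. The logits
$$B^{g_i}\big(\chi_B(g_i)-B^{-j-1/2}\psi_i\big)$$
tend to $0$ on $U$, equal $\beta$ on $S$, and tend to $-\infty$ elsewhere. ∎

### D.2 Mixing Valid Tokens with Noise

**Lemma D.3.** *Let $V$ be a $k$-set, $\eta\in[\rho,1)$ and $\vartheta=(\eta-\rho)/(1-\rho)$. Then some reachable $p$ has $p(V)\ge\eta$ and $\log n-H(p)\le\vartheta\Lambda+C_1$.*

*Proof.* Groups have at most $k/8$ tokens, so we can cut $[n]$ into two sides with at least $k/4$ valid tokens each. Let $U$ be either side and take $S$ from Lemma D.2. By concavity, $p=au_S+(1-a)u_U$ satisfies
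$$\log n-H(p)\le a\Lambda+(1-a)\log(n/|U|)+\log(1/c_1).\tag{4}$$

If $\rho\Lambda\le1$, take the larger side and $a=\eta\le\vartheta+\rho$. Then (4) proves the claim.

Now suppose $\rho\Lambda>1$. For every $y\in[\rho,1]$,
$$\log(y/\rho)\le\frac{y-\rho}\rho\le\frac{y-\rho}{1-\rho}\Lambda.\tag{5}$$
One of the two sides has density $y:=u_U(V)\ge\rho$. Take that side as $U$.

**Case 1: $y<\eta$.** Since $|U|\ge k/(4y)$, inequality (5) gives $\log(n/|U|)\le\log4+\theta(u_U)\Lambda$. Choose $a\in(0,1)$ with $a+(1-a)\theta(u_U)=\vartheta$. Then $p(V)=\eta$, and (4) proves the claim.

**Case 2: $y\ge\eta$.** Extend $U$ one group at a time while its density stays at least $\eta$, and call the result $U'$. Either $U'=[n]$, or the next group lowers the density below $\eta$ while at most doubling the size. In both cases $n/|U'|\le8\eta/\rho$. By (5), the distribution $p=u_{U'}$ works. ∎

## E The Sharp Constant

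We use the assumptions of Theorem 7.2 and view $V$ as a uniform $k$-set. Let $\Lambda_0=\log(n/d)\to\infty$ and $\alpha=\Gamma/d\le2\Lambda_0$.

### E.1 Counting Small Top Sets

The following is the sampling argument of Clarkson and Shor [CS89], with the dependence on $d$ made explicit.

**Lemma E.1.** *For a fixed $A$, the outputs $f_A(x)$ have in total at most*
$$2(2e)^d\binom n{\lfloor d/2\rfloor}(1+y/d)^{\lceil d/2\rceil}$$
*top sets of size at most $y$.*

*Proof.* Perturb the rows of $A$ into general position, preserving all strict separations. For a top set $S$, the affine functions that are nonnegative on $S$ and nonpositive elsewhere form a nonzero pointed cone. An extreme ray gives an oriented hyperplane through exactly $d$ rows, with at most $y$ rows strictly on its positive side. Each such hyperplane accounts for at most $2^d$ sets $S$.

Keep each row independently with probability $\tau=d/(d+y)$. With probability at least $\tau^d(1-\tau)^y\ge\tau^de^{-d}$, a given hyperplane keeps its $d$ rows and loses all its positive rows. By Fact A.5, the expected number of hyperplanes for which this happens is at most $2\tau^{\lfloor d/2\rfloor}\binom n{\lfloor d/2\rfloor}$. (A sample of exactly $d$ rows contributes at most two.) Dividing proves the claim. ∎

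### E.2 Upper Bound

**Lemma E.2.** $\mathsf{Ent}^*\le\Psi+o(1)$.

*Proof.* Fix $\xi\in(0,1-t)$ and let $s=\lceil(1+\xi)\Gamma/2\rceil$. Choose $\xi'\in(0,1/2)$ with
$$(1-\xi'-h(\xi')/\log2)(1+\xi)\ge1+\xi/2.$$
Fix $A$. All estimates below are uniform in $A$. We claim that, with probability $1-o(1/\Lambda_0)$, every top set $S$ of every output satisfies:

- (i) $\theta(u_S)\le4\sqrt{\Gamma/|S|}$;
- (ii) $\theta(u_S)\le1-\xi'$ if $|S|>s$.

By Lemma E.1 there are at most $e^{(1+o(1))d\Lambda_0}$ top sets. By Fact A.2, each has excess above $4\Gamma$ with probability at most $e^{-4d\Lambda_0}$. This proves (i), which implies (ii) for $|S|>64\Gamma$.

By Lemma E.1 there are at most $e^{(1/2+o(1))d\Lambda_0}$ top sets with $s<|S|\le64\Gamma$. If such a set violates (ii), then $|S\setminus V|\le\xi'|S|$. This has probability at most
$$e^{h(\xi')|S|}\rho^{(1-\xi')|S|}\le\rho^{(1+\xi/2)\Gamma/2}=e^{-(1/2+\xi/4)d\Lambda_0}.$$
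A union bound proves the claim.

Now apply Lemma B.1 with $\lambda=\log\frac nt-\log\frac s{1-t}=(1+o(1))\Lambda_0$ and
$$b_i=\log\frac s{1-t}\quad(i\le s),\qquad b_i=\min\Big\{\log\frac{i^2}{\xi s},\ \log\frac nt\Big\}\quad(i>s).$$
This sequence is nondecreasing, and $\sum_ie^{-b_i}\le1+\xi$. We bound $b_{|S|}+\lambda\theta(u_S)-\log(n/t)$ in three ranges.

- If $|S|\le s$, it is at most $0$.
- If $s<|S|\le se^{\sqrt\lambda}$, then by (ii) it is at most $2\sqrt\lambda+\log(1/\xi)-\xi'\lambda$, which is eventually negative.
- If $|S|>se^{\sqrt\lambda}$, then by (i) it is at most $6\lambda e^{-\sqrt\lambda/2}=o(1)$.

When (i) or (ii) fails, we use $H(p)+\lambda\theta(p)\le\log n+\lambda$. The average advantage is at least $1-t$, so averaging over $V$ gives
$$\mathsf{Ent}\le\log(n/t)-(1-t)\lambda+\xi+o(1)\le\Psi+2\xi+o(1).$$
Finally, let $\xi\to0$. ∎

### E.3 Lower Bound

**Lemma E.3.** *Let $m=\max\{1,\lfloor\alpha(1-\Lambda_0^{-1/2})\rfloor\}$. Then $\mathsf{Ent}^*\ge\Psi-(1-t)\log(\alpha/m)-o(1)$.*

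*Proof.* Reserve $G=\lceil d\rho^{-m}\rceil$ disjoint blocks of $m$ tokens each. They occupy $o(n)$ tokens: if $m=1$ then $G\le2nd/k$, and otherwise $mG\le4\Lambda_0ne^{-\sqrt{\Lambda_0}}$. Let $U$ be the set of remaining tokens, and let $r=\lfloor(d-1)/2\rfloor$. Give the tokens of block $g$ the row $(1,g,\dots,g^{2r})$, padded with zeros. Give the tokens of $U$ the zero row.

Let $\mathcal S$ be the event that $V$ contains at least $r$ whole blocks. To estimate its probability, include each token independently with probability $\rho(1-k^{-1/3})$. By Chebyshev's inequality, the resulting set has size at most $k$ with probability $1-o(1)$, and it can then be extended to a uniform $k$-set. Since $m\le1+\log_2k$, its number of whole blocks is binomial with mean at least $(1-o(1))d$. Hence $\Pr[\mathcal S]\to1$.

Let $a=(1-t)/\Pr[\mathcal S]$, which is eventually below $1$. On $\mathcal S$, let $S\subseteq V$ be the union of blocks $g_1,\dots,g_r$. Use the logits $\beta-y\prod_j(g-g_j)^2$ on block $g$, with $e^\beta|S|/|U|=a/(1-a)$. As $y\to\infty$, the output tends to $au_S+(1-a)u_U$. Outside $\mathcal S$, use the logit $-y$ on all blocks, so that the output tends to $u_U$.

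Both $1-u_U(V)$ and the conditional probability of $\mathcal S$ are nondecreasing functions of $|V\setminus U|$. They are therefore nonnegatively correlated, and the limiting outputs satisfy
$$\mathsf{Hal}=\mathbb E[(1-a\mathbf 1_{\mathcal S})(1-u_U(V))]\le(1-a\Pr[\mathcal S])(1-\rho)=t(1-\rho).$$
Their creativity is
$$t\log|U|+(1-t)\log(mr)+\Pr[\mathcal S]\,h(a)=\Psi-(1-t)\log(\alpha/m)+o(1).$$
Increasing $a$ by an arbitrarily small amount makes the hallucination constraint strict, so a finite $y$ suffices. ∎

## F Main Results

### F.1 Proof of Theorem 7.1

**Proof of Part 1.** Average Lemma B.2 over the prompts. Concavity of the logarithm and typicality give
$$\mathsf{Ent}+(1-t)\Lambda\le\log n+\log105+3<\log n+8.$$
Lemma 6.2 bounds the fraction of atypical worlds.

**Proof of Part 2.** Apply Lemma D.3 to the finitely many pairs $(V,\eta)$ with $\eta\in\{k/n,\dots,(n-1)/n\}$. Fix $B$ so large that $A=A_B$ approximates each resulting distribution within $1/n$ in valid mass and within $1$ in entropy.

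Given $t$, let $\eta_0=1-t(1-\rho)$ and $\eta=(\lceil n\eta_0\rceil+1)/n$. If $\eta<1$, the corresponding output has valid mass at least $\eta_0$. Its entropy is at least
$$\log n-(1-t+4/n)\Lambda-C_1-1\ge\Phi(t)-C_1-5.$$

If $\eta\ge1$, then $t\le4/n$ and $\Phi(t)\le\log\Gamma+4$. Apply Part 2 of Lemma D.2 to either side of the cut used in Lemma D.3. It gives outputs with arbitrarily small invalid mass and entropy at least $\log(c_1\Gamma)-1$. ∎

### F.2 Proof of Theorem 7.2

In Lemma E.3 we always have $\alpha/m\le2+o(1)$. Moreover, $\alpha/m\to1$ if $\alpha\to1$ or $\alpha\to\infty$. Both parts now follow from Lemmas E.2 and E.3. ∎

### F.3 Proof of Corollary 7.3

**Proof of Part 1.** The point $x=0$ maximizes the entropy and minimizes the regularizer. If $\gamma=1$, all outputs must therefore be uniform, and the claim holds. Otherwise the average of $\|p^\pi-u_{V_\pi}\|_2^2$ is at most its value at zero, which is below $1/k$. So the average of $\|p^\pi\|_2^2$ is at most $4/k$.

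For one prompt, sort $p$ in decreasing order and put $p_{n+1}=0$. Then
$$\begin{aligned}p(V)-\rho&\le\sqrt{\mathrm{ex}_V(p)}\sum_i(p_i-p_{i+1})\sqrt i\\&\le\sqrt{\mathrm{ex}_V(p)}\sum_ip_i/\sqrt i\\&\le\sqrt{\mathrm{ex}_V(p)}\,\big(\|p\|_2\sqrt{\log(ek)}+k^{-1/2}\big),\end{aligned}$$
where the first step decomposes $p$ into top sets, the second is summation by parts, and the third splits the sum at $i=k$. By Cauchy–Schwarz and typicality, the average over prompts is at most $3\sqrt{26\Gamma\log(ek)/k}$. Since $3\sqrt{26}<16$, the claim follows.

**Proof of Part 2.** Divide the objective by $\gamma$. By Part 1 of Theorem 7.1, the model's value is at least $t(\beta-\Lambda)-\log\Gamma-8$. By Part 2 of that theorem, the infimum is at most $\min\{0,\beta-\Lambda\}-\log\Gamma+C$. Hence
$$t(\beta-\Lambda)\le\min\{0,\beta-\Lambda\}+C+9.$$
This bounds $t\,|\beta-\Lambda|$ when $\beta\ge\Lambda$, and $(1-t)\,|\beta-\Lambda|$ otherwise. ∎
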